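\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Ls}{\mathbf{L}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\ga}{\bm{\gamma}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{How Many Knots Does an Adaptive Vector-Valued Spline Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the interpolation of $P$ samples of an $\R^D$-valued function with minimal total variation of the derivative of order $n+1$. The representer theorem of Guillemet and Unser provides spline solutions of degree $n$ with up to about $DP$ knots. We ask for which norms the channels share their knots so well that the count does not grow with $D$. For $n\geq2$ and the inner $\ell_p$ norm, this happens if and only if the conjugate exponent $q$ is an even integer, that is, $p\in\{2,\frac43,\frac65,\dots\}$. The worst case then has $\lceil(q-1)n/2\rceil$ knots per sample, for all sampling sites and all $D$ above an explicit threshold. With prescribed initial and final states, we find the exact count. For every other $p$, and for every outer norm, the order $DP$ cannot be improved. The sharpness of our count rests on a representation of piecewise polynomials as sums of even powers of splines.
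\end{abstract}

\noindent\textbf{Keywords:} vector splines, total-variation norm, representer theorems, sums of even powers

\noindent\textbf{MSC Classification:} 41A15, 46G10, 47A52, 14P99

\section{Introduction}
This paper concerns the reconstruction of a function $\bb f:\R\to\R^D$ from its values at sites $t_1<\dots<t_P$. The reconstruction is a solution of
\begin{equation}
\label{eq:free}
\min_{\bb f}\ \norm{\Ls\{\bb f\}}\quad\text{subject to}\quad \bb f(t_i)=\bb y_i,\quad 1\leq i\leq P,
\end{equation}
where $\Ls$ is a matrix differential operator (MDO) and $\bb m=\Ls\{\bb f\}$ is a finite $\R^D$-valued measure. Guillemet and Unser \cite{GU} distinguish two families of norms on such measures. The \emph{inner} norm $\norm{\bb m}_{p,\M}$ is the total variation of $\bb m$ when $\R^D$ carries the $\ell_p$ norm. An \emph{outer} norm applies a monotone norm of $\R^D$ to the vector $(\norm{m_d}_{\M})_{d=1}^D$ of the total variations of the channels.

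Except in Section \ref{sec:mdo}, we take $\Ls=\D^{n+1}\bb I$. If $\bb m$ has finite support, then $\bb f$ is a spline of degree $n$. We call the points of this support its \emph{knots}. A point that is used by several channels is counted once.

\subsection{The Cost of an Additional Channel}
For $D=1$, some solution of \eqref{eq:free} has at most $P-n-1$ knots \cite{FJ,UFW}. For inner norms, the representer theorem \cite[Theorem 4]{GU} bounds the number of knots of the extreme solutions by the number of scalar measurements minus the dimension of the null space of $\Ls$. Here, this is
\begin{equation}
\label{eq:GU}
D(P-n-1).
\end{equation}
But \eqref{eq:GU} is also the bound that one obtains by fitting each channel separately, a procedure that solves \eqref{eq:free} for every outer norm. Thus, it does not tell whether inner norms save any knots. This raises our question: \emph{for which norms does the number of knots stay bounded as channels are added, and what is this number?}

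\subsection{Contributions}
Let $n\geq2$ and $1/p+1/q=1$. Our first contributions answer the question.
\begin{itemize}
\item \textbf{Sharp Count for Even Exponents.} Theorem \ref{th:even} shows that, for an even integer $q$, every extreme solution has at most $\kappa=\lceil(q-1)n/2\rceil$ knots per sample. This rate is attained for all sites as soon as $D$ exceeds a threshold that does not depend on $P$. With prescribed initial and final states, the worst case has exactly $\kappa(P-2)+qn/2+1$ knots.
\item \textbf{Linear Growth for the Other Norms.} Theorem \ref{th:other} shows that, for every other $p\in[1,\infty]$ and every outer norm, some data force all solutions to have a number of knots of order $DP$.
\end{itemize}
The others concern the function $t\mapsto\norm{\bb s(t)}_q^q$, where $\bb s$ is a vector-valued spline.
\begin{itemize}
\item \textbf{Sums of Even Powers of Splines.} Theorem \ref{th:powers} shows that, for even $q$ and up to an additive constant, it can be any $\C^{n-1}$ function whose pieces have degree $qn$ and positive leading coefficients.
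\item \textbf{Quadratic Curves with Many Peaks.} Theorem \ref{th:peaks} shows that, for the other $q$, it can have a number of global maxima proportional to $D$ on an interval, even when $\bb s$ is a quadratic polynomial.
\end{itemize}

\subsection{Related Work}
\begin{itemize}
\item \textbf{Representer Theorems.} The bound \eqref{eq:GU} is an instance of the dimension count of \cite{Boyer}. For $p=2$ and general dictionaries of neurons, Shenouda, Parhi, Lee, and Nowak \cite{SPLN} obtain $\min(P^2,DP)$ atoms. For $p=2$ and $n=1$, Nakhleh, Shenouda, and Nowak \cite{NSN} show that the connect-the-dots interpolant is optimal. We know of no earlier sharp count for $n\geq2$ and many channels.
\item \textbf{Optimal Design.} The case $p=2$ is closely related to the design of experiments under a linear criterion; see \cite{SP}. De la Garza \cite{dlG} showed that $n+1$ points suffice for polynomial regression. Studden and VanArman \cite{SV} characterized the admissible designs for spline regression by bounds on their supports, in which each simple breakpoint contributes $\lceil n/2\rceil$ points. The rate in our upper bound for $q=2$ is therefore theirs. What we add in this case is that it holds for all extreme solutions of \eqref{eq:free}, and that unique solutions with $n+1$ channels attain it.
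\item \textbf{Even Exponents.} Even integers are known to be exceptional in the isometric theory of $\mathcal L_q$ \cite{Rudin,DJP}, because the $q$th powers of a finite-dimensional space of functions span a finite-dimensional space. The same mechanism is at work here. Cones of sums of even powers of polynomials are studied in \cite{Reznick}.
\item \textbf{Tools.} Our counts of zeros follow the Budan--Fourier method for splines of de Boor and Schoenberg \cite{dBS}. The reduction to $n+1$ channels is the usual completion of a banded Gram matrix, see \cite{GJSW}. Lemma \ref{lem:flat} is a classical identity of the type found in \cite{PS}.
\end{itemize}

\subsection{Notations}
Vectors are bold, and $d$ indexes their components. The space of polynomials of degree at most $k$ is $\Pi_k$. Given a partition of an interval, the \emph{pieces} of a piecewise polynomial are the polynomials that represent it on the subintervals. A \emph{spline on the partition} is a $\C^{n-1}$ function with pieces in $\Pi_n$. The degree satisfies $n\geq2$ unless we say otherwise. For an even integer $q\geq2$, we set
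\begin{equation}
\kappa=\left\lceil\frac{(q-1)n}{2}\right\rceil,\qquad \sigma=\left\lfloor\frac n2\right\rfloor,\qquad e=\frac{qn}{2}=\kappa+\sigma .
\end{equation}

\section{Interpolation as a Moment Problem}
\label{sec:2}

\subsection{Free and Clamped Problems}
We call \eqref{eq:free}, with $P\geq n+2$, the \emph{free} problem. In the \emph{clamped} problem, where $P\geq2$, the conditions at $t_1$ and $t_P$ are replaced by
\[
\bb f=\bb p_-\ \text{ on }(-\infty,t_1),\qquad \bb f=\bb p_+\ \text{ on }(t_P,\infty),
\]
with given $\bb p_\pm\in\Pi_n^D$. In the language of control, the initial and final states are prescribed.

Let $I=[t_1,t_P]$ and let $\Ss$ be the space of splines on the partition of $I$ by the sites. Let $B_i$ be the normalized B-spline with breakpoints $t_i,\dots,t_{i+n+1}$, and let $\Ss_0=\mathrm{span}\{B_i\}_{i=1}^{P-n-1}\subset\C_0(\R)$. We refer to \cite{dB} for the basic properties of B-splines.

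The divided difference of $\bb f$ at $t_i,\dots,t_{i+n+1}$ is a fixed positive multiple of $\int B_i\dd\bb m$. These divided differences determine the samples up to those of an element of $\Pi_n^D$. In the clamped problem, $\bb m$ is carried by $I$ and $\bb f=\bb p_-+\frac1{n!}\int(\cdot-x)_+^n\dd\bb m(x)$. The data then prescribe the integrals of $\bb m$ against $\Pi_n$ and the functions $(t_i-\cdot)_+^n$, which together span $\Ss$. Hence, $\bb f\mapsto\Ls\{\bb f\}$ is an affine bijection from the solution set onto that of
\begin{equation}
\label{eq:moment}
\min_{\bb m\in\M(X,\R^D)}\norm{\bb m}\quad\text{subject to prescribed values of }\langle\bb m,\bm\xi\rangle,\quad\bm\xi\in\Ee,
\end{equation}
where $(X,\Ee)=(\R,\Ss_0^D)$ in the free case and $(X,\Ee)=(I,\Ss^D)$ in the clamped case. The moments of every measure on $X$ arise from some data.

\begin{definition}
For given $n$, $D$, sites, and norm, $K^{\mathrm f}$ is the least integer $K$ such that, for all data, the free problem has a solution with at most $K$ knots. The number $K^{\mathrm c}$ is defined likewise for the clamped problem.
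\end{definition}

\subsection{Certificates}
Let $1\leq q<\infty$. A \emph{certificate} is a function $\et\in\Ee$ with $\norm{\et(x)}_q\leq1$ on $X$. We associate to it
\[
Z(\et)=\{x\in X:\norm{\et(x)}_q=1\},\qquad \et^\sharp=\big(|\eta_d|^{q-1}\operatorname{sgn}\eta_d\big)_{d=1}^D .
\]
Proposition \ref{prop:cert}, whose proof is in Appendix \ref{app:2}, collects the standard duality facts that we need.

\begin{proposition}
\label{prop:cert}
Consider \eqref{eq:moment} with the norm $\norm{\cdot}_{p,\M}$ and any finite-dimensional $\Ee\subset\C_0(X,\R^D)$.
\begin{enumerate}
\item Let $\et$ be a certificate and $\rho_0$ a finite positive measure on $Z(\et)$. Then, $\et^\sharp\rho_0$ is a solution for its own moments. If $\bb m$ is any solution for these moments, then its variation measure $\rho$ is carried by $Z(\et)$, and $\eta_dm_d=|\eta_d|^q\rho$ for all $d$. If $q>1$, then $\bb m=\et^\sharp\rho$.
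\item If $q>1$, then every extreme point of the solution set has the form $\sum_{k=1}^Kw_k\et^\sharp(x_k)\delta_{x_k}$, where $\et$ is a certificate, $w_k>0$, $x_k\in Z(\et)$, and the functionals $\bm\xi\mapsto\langle\bm\xi(x_k),\et^\sharp(x_k)\rangle$ are linearly independent on $\Ee$.
\end{enumerate}
\end{proposition}

The solution set is nonempty, convex, and weak$^\star$-compact, so that it has extreme points. The knots of a solution are peaks of $\norm{\et(\cdot)}_q$, and we now study how many peaks there can be.

\section{The Pointwise Norm of a Vector-Valued Spline}

\subsection{Even Exponents}
\label{sec:31}
Fix a partition $\tau_0<\dots<\tau_\ell$ and an even integer $q\geq2$. A sum of $q$th powers of splines is $\C^{n-1}$, and its pieces lie in $\Pi_{qn}$ with a nonnegative coefficient of $t^{qn}$. Theorem \ref{th:powers} is a converse up to an additive constant.

\begin{theorem}
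\label{th:powers}
Let $h\in\C^{n-1}([\tau_0,\tau_\ell])$ have pieces of degree $qn$ with positive leading coefficients. Then, there exist $c\in\R$ and $(2q-1)n+2$ splines $s_d$ on the same partition such that
\begin{equation}
c+h=\sum_ds_d^q .
\end{equation}
In addition, on each subinterval, the functions $s_d^{q-1}$ span $\Pi_{(q-1)n}$.
\end{theorem}

The splines have maximal smoothness, and their number does not depend on the partition. The statement fails for $n=1$ and $q\geq4$, because a sum of even powers of affine functions is convex. We shall apply it to $h=-r$, where $r$ is given by Proposition \ref{prop:r}. Both results are proved in Appendix \ref{app:31}.

\begin{proposition}
\label{prop:r}
Choose any $e-1$ points in $(\tau_0,\tau_1)$ and any $\kappa$ points in each of the other open subintervals. There exists a nonnegative $r\in\C^{n-1}([\tau_0,\tau_\ell])$ whose pieces have degree $qn$ and negative leading coefficients, and whose zeros are exactly the chosen points, $\tau_0$, and $\tau_\ell$.
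\end{proposition}

\subsection{Other Exponents}
\label{sec:32}
When $q$ is not even, a single polynomial piece can carry arbitrarily many peaks. This is the content of Theorem \ref{th:peaks}, whose proof is in Appendix \ref{app:32}. Its second item will prevent a solution from using only a few of them.

\begin{theorem}
\label{th:peaks}
Let $q\in[1,\infty)$ not be an even integer. There is a constant $C_q$ such that, for every integer $J\geq1$, there exist at most $C_qJ$ polynomials $s_d\in\Pi_2$ with the following properties.
\begin{enumerate}
\item The set $Z$ of maximizers of $\sum_d|s_d|^q$ over $[-\frac12,\frac12]$ does not contain $\pm\frac12$.
\item The set $Z$ is a disjoint union of nonempty closed sets $Z_1,\dots,Z_J$, and there are functions $\psi_1,\dots,\psi_J$ in the span of the $|s_d|^q$ such that
\begin{equation}
\label{eq:psi}
\psi_k\geq\frac14\quad\text{and}\quad\sum_{l\neq k}|\psi_l|\leq\frac1{16}\qquad\text{on }Z_k .
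\end{equation}
\end{enumerate}
\end{theorem}

\section{The Number of Knots}

\subsection{Main Results}
\label{sec:41}
The sites are arbitrary in this section. The proofs are in Appendix \ref{app:41}.

\begin{theorem}
\label{th:even}
Consider the inner norm $\norm{\cdot}_{p,\M}$, where $q$ is an even integer. Let $D_0=n+1$ if $q=2$, and $D_0=(2q-1)n+3$ otherwise.
\begin{enumerate}
\item For all $D$ and all data, every extreme point of the solution set has at most $\kappa(P-2)+e+1$ knots in the clamped problem, and at most $\kappa(P-2)-e+1$ knots in the free problem.
\item If $D\geq D_0$, then
\begin{equation}
K^{\mathrm c}=\left\lceil\frac{(q-1)n}{2}\right\rceil(P-2)+\frac{qn}{2}+1 .
\end{equation}
\item If $D\geq D_0$ and $P\geq2n+2$, then
\begin{equation}
\kappa(P-2n-2)+e-1\leq K^{\mathrm f}\leq\kappa(P-2)-e+1 .
\end{equation}
\end{enumerate}
The lower bounds in Items 2 and 3 are attained by data for which the solution is unique.
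\end{theorem}

\begin{theorem}
\label{th:other}
Let $P\geq2n+2$. Consider an outer norm, or an inner norm $\norm{\cdot}_{p,\M}$ for which $q\in[1,\infty]$ is not an even integer. Then, for all $D$,
\begin{equation}
c\,D\left\lfloor\frac{P}{2n+2}\right\rfloor\leq K^{\mathrm f}\leq D(P-n-1),
\end{equation}
where $c=1$ for outer norms, and $c>0$ depends only on $p$ for inner norms.
\end{theorem}

Together, the two theorems settle the question of the introduction.

\begin{corollary}
Let $n\geq2$, $P\geq2n+2$, and $1\leq p\leq\infty$. For the inner norm $\norm{\cdot}_{p,\M}$, the number $K^{\mathrm f}$ is bounded in $D$ if and only if $p=\frac{2k}{2k-1}$ for an integer $k\geq1$. Otherwise, it grows linearly in $D$.
\end{corollary}

\subsection{Discussion on the Role of the Data}
Let $R(\bb y)$ be the minimum in \eqref{eq:free}. It is a seminorm on $\R^{DP}$.

The lower bounds hold on open sets of data. Indeed, the data that admit a solution with at most $K$ knots form a closed set, because the knots can be taken in the compact interval $I$, the weights stay bounded, and $R$ is continuous.

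The results also apply to the penalized problem of \cite{GU}, in which one minimizes the sum of $\lambda\norm{\Ls\{\bb f\}}$ and a data fidelity term. An extreme solution of that problem is an extreme solution of \eqref{eq:free} for its own samples. Hence, it obeys Item 1 of Theorem \ref{th:even}. Conversely, let $\bb z$ be a subgradient of $R$ at $\bb y$. Then, $\bb y$ is the unique minimizer of $\norm{\bb y+\lambda\bb z/2-\cdot}_2^2+\lambda R$. Every solution set of \eqref{eq:free} is thus the solution set of a penalized least-squares problem, for any given $\lambda>0$, and the lower bounds carry over.

\subsection{Extension to General MDOs}
\label{sec:mdo}
The independence of $D$ persists when $\Ls$ couples the channels. The relevant parameter is the order of a scalar operator that annihilates the null space $\mathcal N_{\Ls}$, such as the last invariant factor in the Smith form of $\Ls$. This order may be much smaller than $\dim\mathcal N_{\Ls}$. Proposition \ref{prop:mdo}, which we do not claim to be sharp, is proved in Appendix \ref{app:43}.

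\begin{proposition}
\label{prop:mdo}
Let $\Ls$ be a square MDO with constant coefficients, $\det(\Ls)\neq0$, and a continuous causal Green's matrix. Suppose that a scalar differential operator of order $n_0$ with constant coefficients annihilates every component of every element of $\mathcal N_{\Ls}$. Minimize $\norm{\Ls\{\bb f\}}_{p,\M}$, with $q$ even, subject to prescribed values of finitely many measurements of the form $\bb c^\intercal\bb f(t_i)$, which are jointly injective on $\mathcal N_{\Ls}$. Then, every extreme solution has at most $(P-1)\binom{n_0+q-1}{q}$ knots.
\end{proposition}

\section{Examples}

\subsection{Low Degrees}
The table gives the worst-case number of knots per sample, for many samples and many channels.
\begin{center}
\begin{tabular}{l|cccc}
 & $n=2$ & $n=3$ & $n=4$ & $n=5$\\\hline
inner, $p=2$ & 1 & 2 & 2 & 3\\
inner, $p=4/3$ & 3 & 5 & 6 & 8\\
inner, $p=6/5$ & 5 & 8 & 10 & 13\\
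inner with $q$ not even, or outer & \multicolumn{4}{c}{of order $D$}
\end{tabular}
\end{center}
For $n=2$ and $p=2$, Theorem \ref{th:even} gives at most $P-3$ knots in the free problem. This is the bound of the scalar theory, now valid for any number of channels.

The degree $n=1$ is exceptional. There, one can move the mass at each $x\in[t_i,t_{i+1}]$ to $t_i$ and $t_{i+1}$ with barycentric weights. This preserves the moments and increases no inner or outer norm, so that $P-2$ knots always suffice.

\subsection{A Cubic Certificate}
Let $n=3$ and $q=2$, with the sites $-10,0,10$. The scalar clamped problem needs at most $\dim\Ss=5$ knots, while $K^{\mathrm c}=6$ for $D\geq4$. To see where a sixth peak comes from, consider
\begin{align*}
r(t)&=(|t|-4)^2(|t|-5)^2(10-|t|)(1+|t|)\\
&=4000-2430t^2+1269|t|^3-273t^4+27|t|^5-t^6
\end{align*}
and the cubic spline $s_1(t)=|t|^3-27t^2-1269$. The function $-2r-s_1^2$ is a monic polynomial of degree six. After the addition of a large constant $c$, it is nonnegative and hence equal to $s_2^2+s_3^2$ with $s_2,s_3\in\Pi_3$. Therefore, $\norm{\bb s}_2^2=c-2r$ attains its maximum over $[-10,10]$ at the six points $\pm4,\pm5,\pm10$.

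\section{Conclusion}
All inner and outer norms define the same topology \cite{GU}, but they lead to very different knot counts. Among the outer norms and the inner $\ell_p$ norms, only the inner norms with an even conjugate exponent keep the count bounded as channels are added. Among these, the Euclidean norm needs the fewest knots.

\subsection{Open Questions}
We have not determined the exact count for $1<D<D_0$, the additive constant in the free problem, or the best constant $c$ in Theorem \ref{th:other}. Our results also concern the worst case. The number of knots for random data may be smaller.

\appendix
\section{Appendix}
We use the Budan--Fourier theorem in the following form \cite[Chapter 2]{BPR}. For a nonzero polynomial $u$, let $W(u,x)$ be the number of sign changes in $(u(x),u'(x),u''(x),\dots)$, with zeros deleted. Then, $u$ has at most $W(u,\alpha)-W(u,\beta)$ zeros in $(\alpha,\beta]$, counted with multiplicity.

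\subsection{Proofs of Section \ref{sec:2}}
\label{app:2}
\begin{proof}[\textbf{Proof of Proposition \ref{prop:cert}}]
\textbf{Item 1.} On $Z(\et)$, we have $\norm{\et^\sharp}_p=\langle\et^\sharp,\et\rangle=1$. Let $\bb m=\bb u\rho$, with $\norm{\bb u}_p=1$, have the same moments as $\et^\sharp\rho_0$. Then,
\[
\norm{\et^\sharp\rho_0}_{p,\M}=\langle\et^\sharp\rho_0,\et\rangle=\int\langle\bb u,\et\rangle\dd\rho\leq\rho(X)=\norm{\bb m}_{p,\M}.
\]
Equality means that $\langle\bb u,\et\rangle=1$ holds $\rho$-almost everywhere. The claims follow from the case of equality in H\"older's inequality.

\textbf{Item 2.} Equip $\Ee$ with the norm $\sup_x\norm{\bm\xi(x)}_q$. By the theorems of Hahn--Banach and Riesz, the minimum in \eqref{eq:moment} is the norm of the prescribed functional on $\Ee$. This norm is attained at some certificate $\et$. As above, every solution is then of the form $\bb m=\et^\sharp\rho$, with $\rho$ carried by $Z(\et)$. Suppose that the support of $\rho$ is infinite, or that it is finite and the stated functionals are dependent. Then, there is a function $\omega$ with $|\omega|\leq1$ such that $\omega\bb m$ is nonzero and annihilates $\Ee$. By Item 1, both $(1\pm\omega)\bb m$ are solutions, and $\bb m$ is not extreme.
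\end{proof}

\subsection{Proofs of Section \ref{sec:31}}
\label{app:31}
We first treat a single polynomial.

\begin{lemma}
\label{lem:poly}
Let $q$ be even. Up to an additive constant, every polynomial of degree $qn$ with a positive leading coefficient is a sum of $qn$ terms $s^q$ with $s\in\Pi_n$.
\end{lemma}

\begin{proof}
Suppose that a polynomial has only real zeros, at least two of them distinct. By Rolle's theorem and a count of multiplicities, its derivative has only real zeros, one of which is simple. If this derivative has degree at least two, the argument can be repeated. We apply this to $s_*^q$, where $s_*(t)=(t-1)\cdots(t-n)$ and $n\geq2$. It shows that $(s_*^q)^{(i)}$ changes sign for $0<i<qn$. By translation, the coefficient of $t^i$ in $s^q$ takes both signs as $s$ ranges over $\Pi_n$.

Let $\mathcal K$ be the convex cone generated by the $q$th powers in $\Pi_{qn}/\Pi_0$. Let $\Lambda$ be a nonzero linear functional on this quotient that is nonnegative on $\mathcal K$, and let $i\geq1$ be the least index with $\Lambda(t^i)\neq0$. If $a_i$ is the coefficient of $t^i$ in $s^q$, then
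\[
0\leq\Lambda\big(s(\epsilon\,\cdot)^q\big)=\epsilon^ia_i\Lambda(t^i)+O(\epsilon^{i+1})\qquad(\epsilon\to0^+).
\]
By the first paragraph, this forces $i=qn$. Thus, $\Lambda$ is a positive multiple of the coefficient of $t^{qn}$, and the closure of $\mathcal K$ is the corresponding half-space. A convex set in finite dimension contains the interior of its closure. Carath\'eodory's theorem for cones gives the number of terms.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:powers}}]
\textbf{Step 1: A regular base point.} Let $\mu=(q-1)n+1$ and $D_1=\mu+qn$. Define $\Phi:\Pi_n^{D_1}\to\Pi_{qn}$ by $\Phi(\ga)=\sum_d\gamma_d^q$. Set $\gamma^*_d(t)=(2\mu)^{-1/q}(t-d)^n$ for $1\leq d\leq\mu$. The powers $(\gamma_d^*)^{q-1}$ form a basis of $\Pi_{(q-1)n}$. The polynomial $t^{qn}-\sum_{d\leq\mu}(\gamma_d^*)^q$ has the leading coefficient $1/2$. Hence, Lemma \ref{lem:poly} provides $qn$ further components such that
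\[
\Phi(\ga^*)=c_0+t^{qn}
\]
for some constant $c_0$. Products of elements of $\Pi_n$ and $\Pi_{(q-1)n}$ span $\Pi_{qn}$, so that the differential of $\Phi$ at $\ga^*$ is onto. Next, consider the polynomial map
\[
\Theta(\ga,x,\bb a)=\frac{\Phi(\ga+\bb a(\cdot-x)^n)-\Phi(\ga)}{(\cdot-x)^n}\in\Pi_{(q-1)n},\qquad x\in\R,\quad\bb a\in\R^{D_1}.
\]
It vanishes at $(\ga^*,0,\bb 0)$, where its partial differential $\bb a\mapsto q\sum_da_d(\gamma_d^*)^{q-1}$ is onto. By the implicit function theorem, the equation $\Theta(\ga,x,\bb a)=w$ has a solution $\bb a$ for $(\ga,x,w)$ near $(\ga^*,0,0)$, and this solution tends to $\bb0$ as $(\ga,x,w)\to(\ga^*,0,0)$.

\textbf{Step 2: Monic pieces.} After a multiplication of $h$ by a positive constant, its leading coefficient $b_i$ on $[\tau_i,\tau_{i+1}]$ is at least $1$ for every $i$. By $n$ integrations of a step function, we find a spline $\zeta$ whose coefficient of $t^n$ on $[\tau_i,\tau_{i+1}]$ is $(b_i-1)^{1/q}$. We use $\zeta$ as one of the splines and replace $h$ by $h-\zeta^q$. The pieces $h_0,\dots,h_{\ell-1}$ are now monic. Hence,
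\[
h_i-h_{i-1}=(\cdot-\tau_i)^nw_i,\qquad\deg w_i<(q-1)n .
\]

\textbf{Step 3: Contraction of the partition.} Let $h_i^\epsilon(t)=c_0+\epsilon^{qn}h_i(t/\epsilon)$. As $\epsilon\to0^+$, we have that $h_0^\epsilon\to\Phi(\ga^*)$ and
\[
h_i^\epsilon-h_{i-1}^\epsilon=(\cdot-\epsilon\tau_i)^nw_i^\epsilon,\qquad w_i^\epsilon(t)=\epsilon^{(q-1)n}w_i(t/\epsilon)\to0 .
\]
Since $\Phi$ is a submersion at $\ga^*$, for small $\epsilon$ there is $\ga_0^\epsilon\to\ga^*$ with $\Phi(\ga_0^\epsilon)=h_0^\epsilon$. For $i=1,\dots,\ell-1$ in turn, we solve $\Theta(\ga_{i-1}^\epsilon,\epsilon\tau_i,\bb a_i^\epsilon)=w_i^\epsilon$ and set
\[
\ga_i^\epsilon=\ga_{i-1}^\epsilon+\bb a_i^\epsilon(\cdot-\epsilon\tau_i)^n .
\]
Then, $\Phi(\ga_i^\epsilon)=h_i^\epsilon$ and $\ga_i^\epsilon\to\ga^*$. Fix a small $\epsilon$ and define $\bb s(t)=\epsilon^{-n}\ga_i^\epsilon(\epsilon t)$ on $[\tau_i,\tau_{i+1}]$. This is a spline with $\sum_ds_d^q=\epsilon^{-qn}c_0+h$. The spanning property holds at $\ga^*$, is open, and is invariant under the rescaling. We have used $D_1+1=(2q-1)n+2$ splines.
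\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:r}}]
The $\C^{2\sigma}$ functions with pieces in $\Pi_{2e}$ form a space of dimension $2e+1+2\kappa(\ell-1)$, and $2\sigma\geq n-1$. We impose a zero at $\tau_0$ and at $\tau_\ell$, and a double zero at each chosen point. These are $2e+2\kappa(\ell-1)$ linear conditions, so that some $r\neq0$ satisfies them.

Let $[\alpha,\beta]$ be a maximal run of $j$ consecutive subintervals with nonzero pieces. Across a breakpoint, only the last $2\kappa$ of the derivatives of orders $0,\dots,2e$ change, so that $W$ increases by at most $2\kappa$. Therefore, the number of zeros in $(\alpha,\beta]$, with multiplicities taken from the left, is at most
\begin{equation}
\label{eq:count}
W(\alpha)+2\kappa(j-1),
\end{equation}
where $W(\alpha)$ refers to the first piece of the run.

If $\alpha>\tau_0$, then the derivatives of orders $0,\dots,2\sigma$ vanish at $\alpha$ and $W(\alpha)\leq2\kappa-1$. This is incompatible with the $2\kappa j$ prescribed zeros. Thus, $\alpha=\tau_0$ and $W(\alpha)\leq2e-1$. The chosen points account for $2e-2+2\kappa(j-1)$ zeros, and $\beta$ is one more. It follows that the zero at $\beta$ is simple, whence $\beta=\tau_\ell$, and that all the estimates behind \eqref{eq:count} are equalities.

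In particular, $r$ has no other zeros, and the chosen ones are exactly double. We may thus assume that $r\geq0$. The equality $W(\tau_0)=2e-1$ says that $r'(\tau_0),\dots,r^{(2e)}(\tau_0)$ alternate strictly in sign. As $r'(\tau_0)>0$, the first piece has degree $2e$ and a negative leading coefficient. At each interior breakpoint, $W$ increases by exactly $2\kappa$. This forces the last $2\kappa$ derivatives of the new piece to be nonzero there, so that its degree is $2e$. Since the increase is even and $r>0$ at the breakpoint, the leading coefficient keeps its sign.
\end{proof}

\subsection{Proofs of Section \ref{sec:32}}
\label{app:32}
Here, $q\geq1$ is not an even integer, $\chi(t)=|t|^q$, and $C$ denotes constants that depend only on $q$. The plan is to build an almost constant superposition of $q$th powers, to add small bumps, and to level their heights.

\begin{lemma}
\label{lem:flat}
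Let $j=\lfloor(q+1)/2\rfloor$ and $\beta=j-(q+1)/2\in(-1,0]$. Let $\phi(x)=(1-x^2)^\beta$ on $(-1,1)$, and $\phi=0$ elsewhere. On $(-1,1)$, the function $\phi\ast\chi$ is a polynomial of degree at most $q+1$.
\end{lemma}

\begin{proof}
If $\beta=0$, then $q$ is an odd integer and $(\phi\ast\chi)(t)=((1+t)^{q+1}+(1-t)^{q+1})/(q+1)$. Otherwise, let $H(z)=(z-1)^\beta(z-t)^q(z+1)^\beta$, with principal branches. Since $2\beta+q=2j-1$ is an integer, $H$ is holomorphic outside $[-1,1]$. Near infinity, it equals $z^{2j-1}(1-z^{-2})^\beta(1-t/z)^q$. Its Laurent coefficient of $z^{-1}$ is thus a polynomial in $t$ of degree at most $2j\leq q+1$. Because $\sin(\pi(\beta+q))=\sin(\pi\beta)$, the jump of $H$ across the cut is $2\mathrm i\sin(\pi\beta)\phi(x)|x-t|^q$ on both sides of $t$. We collapse a large circle onto the cut and use that $\sin(\pi\beta)\neq0$.
\end{proof}

\begin{lemma}
\label{lem:cancel}
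Let $0\leq i\leq q+1$ be an integer. Every $F\in\Pi_i$ is a uniform limit on $[-\frac12,\frac12]$ of functions $c+\sum_{d=1}^i|s_d|^q$, with $c\in\R$ and $s_d\in\Pi_2$.
\end{lemma}

\begin{proof}
We claim that, for $i\geq1$, the $i$th Taylor coefficient of $|s|^q$ at $0$ takes both signs as $s$ ranges over the elements of $\Pi_2$ with $s(0)\neq0$. If $i<q+1$, then the derivative of order $i-1$ of $(1-t^2)^q$ tends to zero at $\pm1$ without vanishing identically on $(-1,1)$. The next derivative therefore takes both signs there, and we translate. If $i=q+1$ and $q\geq3$, then the derivative of order $q$ is a multiple of a Legendre polynomial, which is not monotone on $(-1,1)$, and we conclude in the same way. If $i=2$ and $q=1$, we take $s=1\pm t^2$.

We now argue by induction on $i$, the case $i=0$ being trivial. Let $a\neq0$ be the coefficient of $t^i$ in $F$. By the claim and by scaling, we can choose $s$ so that
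\[
|\epsilon^{-i/q}s(\epsilon t)|^q=at^i+u_\epsilon(t)+O(\epsilon),\qquad u_\epsilon\in\Pi_{i-1},
\]
uniformly on $[-\frac12,\frac12]$. Fix a small $\epsilon$ and apply the induction hypothesis to $F-at^i-u_\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:peaks}}]
Fix an integer $k_0\geq q+2$. If a signed measure $\nu$ is carried by an interval $Q$ of length $h$ and annihilates $\Pi_{k_0-1}$, then
\begin{equation}
\label{eq:decay}
|(\nu\ast\chi)(t)|\leq C\norm{\nu}_{\M}\,h^q\big(1+\mathrm{dist}(t,Q)/h\big)^{-2}.
\end{equation}
This is clear if $\mathrm{dist}(t,Q)\leq h$. Otherwise, Taylor's formula gives the bound $C\norm{\nu}_{\M}h^{k_0}\mathrm{dist}(t,Q)^{q-k_0}$.

\textbf{Step 1: Bumps.} Let $\theta\neq0$ be the derivative of order $k_0$ of a test function supported in $[-1,1]$, scaled so that $|\theta|\leq1$. By \eqref{eq:decay}, the continuous function $\Psi=\theta\ast\chi$ is $O(|t|^{-2})$. Away from the origin, the Fourier transform of $\chi$ is a nonzero multiple of $\sin(\pi q/2)|\omega|^{-q-1}$. As $q$ is not even, $\Psi\neq0$. We choose the sign of $\theta$ so that $A=\max\Psi>0$.

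Cut $[-\frac12,\frac12]$ into $J$ equal closed intervals $U_k$ with centers $x_k$. Let $\delta=1/(LJ)$ with an integer $L\geq2$, and set
\[
\theta_k=\theta\Big(\frac{\cdot-x_k}{\delta}\Big),\qquad\Psi_k=\frac{\theta_k\ast\chi}{A\delta^{q+1}}=\frac1A\Psi\Big(\frac{\cdot-x_k}{\delta}\Big).
\]
By the decay of $\Psi$, we can fix $L$, independently of $J$, such that
\begin{equation}
\label{eq:Psi}
\max_{U_k}\Psi_k=1,\qquad\sum_{l\neq k}|\Psi_l|\leq\tfrac1{32}\ \text{ on }U_k,\qquad|\Psi_k|\leq\tfrac1{32}\ \text{ on }\partial U_k .
\end{equation}

\textbf{Step 2: Discretization.} Consider the $2J+1$ nonnegative densities
\begin{equation}
\label{eq:dens}
\phi_0=\phi-\bb1_{[-1/2,1/2]},\qquad\bb1_{U_k},\qquad\bb1_{U_k}+\theta_k\qquad(1\leq k\leq J).
\end{equation}
Cut $[-1,1]$ into cells of length $h=\delta/L'$, where $L'\geq8$ is an even integer. Each $U_k$ is a union of cells. Let $v$ be one of the densities \eqref{eq:dens}. By Carath\'eodory's theorem, its restriction to a cell can be replaced by a positive measure with at most $k_0$ atoms in that cell and with the same integrals on $\Pi_{k_0-1}$. Let $[v]$ be the sum of these atomic measures, and let
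\[
Tv=\frac{[v]\ast\chi}{A\delta^{q+1}} .
\]
At most three of the densities are nonzero in the interior of any cell. Hence, the total number of atoms is at most $6k_0LL'J$.

The sum of the densities is at most $\phi+2$. Each cell inside $[-\frac34,\frac34]$ thus has mass at most $Ch$. The remaining cells have total mass at most $C$ and lie at a distance of at least $1/8$ from $[-\frac12,\frac12]$. We sum \eqref{eq:decay} over the cells and find that, on $[-\frac12,\frac12]$,
\begin{equation}
\label{eq:err}
\sum_v\Big|Tv-\frac{v\ast\chi}{A\delta^{q+1}}\Big|\leq\frac{Ch^{q+1}}{\delta^{q+1}}=\frac{C}{(L')^{q+1}}\leq\frac1{32},
\end{equation}
once $L'$ is fixed large enough, independently of $J$. Let $\psi_k=T(\bb1_{U_k}+\theta_k)-T\bb1_{U_k}$. By \eqref{eq:Psi} and \eqref{eq:err},
\begin{equation}
\label{eq:psi2}
\Big|\max_{U_k}\psi_k-1\Big|\leq\tfrac1{16},\qquad\sum_{l\neq k}|\psi_l|\leq\tfrac1{16}\ \text{ on }U_k,\qquad|\psi_k|\leq\tfrac1{16}\ \text{ on }\partial U_k .
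\end{equation}

\textbf{Step 3: Leveling.} By Lemmas \ref{lem:flat} and \ref{lem:cancel}, there is a sum $g_*$ of at most $q+1$ terms $|s|^q$, with $s\in\Pi_2$, such that $g_*+\phi\ast\chi/(A\delta^{q+1})$ is within $1/32$ of a constant $c$ on $[-\frac12,\frac12]$. For $\bb w\in[\frac14,\frac34]^J$, define
\[
g_{\bb w}=g_*+T\phi_0+\sum_{k=1}^J\Big((1-w_k)T\bb1_{U_k}+w_kT(\bb1_{U_k}+\theta_k)\Big).
\]
Each atom contributes a term $|a(t-x)|^q$ with $a\neq0$. Thus, $g_{\bb w}$ is a sum of at most $C_qJ$ terms $|s_d|^q$, whose span contains every $\psi_k$. By \eqref{eq:err},
\[
\Big|g_{\bb w}-c-\sum_kw_k\psi_k\Big|\leq\frac1{16}\qquad\text{on }[-\tfrac12,\tfrac12].
\]
The continuous functions $M_k(\bb w)=\max_{U_k}g_{\bb w}-c$ therefore satisfy $|M_k(\bb w)-w_k|\leq3/16$. Hence, $\bb w\mapsto(w_k-M_k(\bb w)+\frac12)_{k=1}^J$ maps the cube $[\frac14,\frac34]^J$ into itself. By Brouwer's theorem, it has a fixed point, at which $M_k=1/2$ for all $k$.

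For this $\bb w$, each set $Z_k=Z\cap U_k$ is nonempty. On $Z_k$, we have that $w_k\psi_k\geq\frac12-\frac18$, so that $\psi_k\geq\frac14$. By \eqref{eq:psi2}, $Z_k$ lies in the interior of $U_k$, and \eqref{eq:psi} holds.
\end{proof}

\subsection{Proofs of Section \ref{sec:41}}
\label{app:41}
Let $P\geq2n+2$ and $I_0=[t_{n+1},t_{P-n}]$. We recall two properties of B-splines \cite{dB}. Every spline on the partition of $I_0$ by the sites is the restriction of an element of $\Ss_0$. The function $b=\sum_iB_i\in\Ss_0$ equals $1$ on $I_0$ and takes its values in $[0,1)$ elsewhere.

\begin{lemma}
\label{lem:ext}
Let $1\leq q<\infty$. Let $s_1,\dots,s_{D-1}$ be splines on $I_0$ such that the set $Z$ of maximizers of $g=\sum_d|s_d|^q$ over $I_0$ contains neither end of $I_0$. Then, there is a certificate $\et\in\Ss_0^D$ with $Z(\et)=Z$ whose first $D-1$ components are positive multiples of the $s_d$ on $I_0$.
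\end{lemma}

\begin{proof}
Extend the $s_d$ to elements of $\Ss_0$. Near the ends of $I_0$, we have that $g<\max_{I_0}g$. Outside any neighborhood of $I_0$, the function $b$ is bounded away from $1$, while $g$ is bounded. For large $a$, the set of maximizers of $g+a^qb^q$ over $\R$ is therefore $Z$. We normalize $(s_1,\dots,s_{D-1},ab)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:even}}]
\textbf{Item 1, clamped problem.} Represent a nonzero extreme solution as in Item 2 of Proposition \ref{prop:cert}. Its knots are zeros of $r=1-\sum_d\eta_d^q$, which is nonnegative and $\C^{n-1}$ on $I$. Each piece of $r$ is constant or has a negative leading coefficient. On a subinterval where $r$ is constant, so is $\et$.

We split $I$ into maximal runs of subintervals of two kinds: \emph{flat} runs, on which $r=0$, and \emph{regular} runs, on which no piece is zero. The two kinds alternate.

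On a closed flat run of $\ell$ subintervals, $\et^\sharp$ is constant and the scalar splines form a space of dimension $n+\ell$. By linear independence, the number of knots in this run is at most
\begin{equation}
\label{eq:flatrun}
n+\ell\leq\kappa\ell+\sigma+1,
\end{equation}
where we used that $\kappa+\sigma\geq n$ and $(\kappa-1)(\ell-1)\geq0$.

For a nonzero piece $u$, let $V(u,x)$ be the number of sign changes in
\[
\big(u(x),u'(x),\dots,u^{(2e-1)}(x),-1\big).
\]
If $u$ is not constant, then $V=W$. If $u$ is a positive constant, then $V=1$. The Budan--Fourier inequality thus holds for $V$ in both cases. We make three observations.
\begin{itemize}
\item[(a)] Where $u>0$, the number $V$ is odd and lies between $1$ and $2e-1$.
\item[(b)] At the junction with a flat run, $u$ has a zero of order at least $n$. Just after a flat run, $V\leq2e-n\leq2\kappa$, and so $V\leq2\kappa-1$ by (a). Just before a flat run, $V\geq n$, and so $V\geq2\sigma+1$ by (a).
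\item[(c)] Across a site inside a regular run, $V$ increases by at most $2\kappa$. Indeed, only the $j=2e-n$ consecutive entries of orders $n,\dots,2e-1$ change. The deletion of the old entries does not increase the count. The insertion of $j$ entries between two nonzero entries adds an even number of sign changes, at most $j+1$. Their insertion before the first nonzero entry adds at most $j$. Both numbers are at most $2\lceil j/2\rceil=2\kappa$.
\end{itemize}
Consider a regular run $[\alpha,\beta]$ of $\ell$ subintervals. Since $r\geq0$ is $\C^1$, its zeros in $(\alpha,\beta)$ are at least double. By (c), the number of these points is at most
\begin{equation}
\label{eq:regrun}
\tfrac12\big(V(\alpha^+)-V(\beta^-)\big)+\kappa(\ell-1).
\end{equation}
If the run lies between two flat runs, then \eqref{eq:regrun} is at most $\kappa\ell-(\sigma+1)$ by (b). For each end of the run that is an end of $I$, we use (a) instead of (b), which adds $\sigma$, and we count this end as one more possible knot. A regular run that contains $k\in\{0,1,2\}$ ends of $I$ thus contributes at most $\kappa\ell+(k-1)(\sigma+1)$ knots.

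Since the runs alternate, the number of flat runs plus the sum of $k-1$ over the regular runs equals $1$. Together with \eqref{eq:flatrun}, this bounds the total by
\[
\kappa(P-1)+\sigma+1=\kappa(P-2)+e+1 .
\]

\textbf{Item 1, free problem.} Now, $\et$ is $\C^{n-1}$ on $\R$ and compactly supported. We discard the sites outside the convex hull of its support, which only lowers the claimed bound. The first and last pieces of $r$ are then $1-c(t-t_1)^{2e}$ and $1-c'(t_P-t)^{2e}$, with $c,c'>0$. It follows that $t_1$ and $t_P$ are not knots, that $V(t_1^+)=1$, and that $V(t_P^-)=2e-1$. Each end of $I$ thus contributes $e$ fewer knots than in the count above.

\textbf{Item 2 for $D\geq(2q-1)n+3$.} Take $r$ from Proposition \ref{prop:r}, for the partition of $I$ by the sites. It has $\kappa(P-2)+e+1$ zeros. By Theorem \ref{th:powers}, $c-r=\sum_ds_d^q$, where necessarily $c>0$. After padding with zero components, $\et=c^{-1/q}\bb s$ is a certificate, and $Z(\et)$ is the zero set of $r$. Let $\rho_0$ be the counting measure of $Z(\et)$, and take the data of $\et^\sharp\rho_0$.

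By Proposition \ref{prop:cert}, any solution is of the form $\et^\sharp\rho$, where $\nu=\rho-\rho_0$ is carried by $Z(\et)$ and
\begin{equation}
\label{eq:rigid}
\int s\,\eta_d^{q-1}\dd\nu=0\qquad\text{for all }s\in\Ss\text{ and all }d .
\end{equation}
We show that $\nu=0$, from right to left. Let $i\geq2$ and suppose that $\nu$ vanishes to the right of $t_{i+1}$. With $s=(\cdot-t_i)_+^n$, \eqref{eq:rigid} and the spanning property show that the restriction of $(\cdot-t_i)^n\nu$ to $(t_i,t_{i+1}]$ annihilates $\Pi_{(q-1)n}$. This restriction has at most $\kappa+1\leq(q-1)n+1$ atoms, so that it vanishes. We are left with at most $e+1$ atoms in $[t_1,t_2]$. With $s\in\Pi_n$, we find that $\nu$ annihilates $\Pi_{qn}$. Hence, $\nu=0$, and the solution is unique.

\textbf{Item 3 for $D\geq(2q-1)n+3$.} The interval $I_0$ has $P-2n-1$ subintervals. Choose $e-1$ points in the interior of the first and $\kappa$ in the interior of each of the others. Apply Proposition \ref{prop:r} after moving the two ends of $I_0$ outward. The resulting $r$ has $\kappa(P-2n-2)+e-1$ zeros in $I_0$ and is positive at the ends of $I_0$. Theorem \ref{th:powers} and Lemma \ref{lem:ext} give a certificate $\et\in\Ss_0^D$ for which $Z(\et)$ is this zero set. The uniqueness argument of Item 2 applies on $I_0$, because every spline on $I_0$ extends to an element of $\Ss_0$.

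\textbf{Items 2 and 3 for $q=2$ and $D\geq n+1$.} Expand the certificate built above in B-splines, as $\et=\sum_i\bm\lambda_iB_i$. In the clamped case, we first add $n$ auxiliary sites on each side of $I$. We choose vectors $\tilde{\bm\lambda}_i\in\R^{n+1}$ one after the other, in such a way that any $n+1$ consecutive ones have the same Gram matrix as the corresponding $\bm\lambda_i$. This is possible because the linear isometry that is already defined on the span of the $n$ preceding vectors extends, with values in $\R^{n+1}$, to one more vector.

Let $\tilde\et=\sum_i\tilde{\bm\lambda}_iB_i$. At most $n+1$ consecutive B-splines are nonzero on a subinterval, so that $\tilde\et$ is there the image of $\et$ under a linear isometry. Thus, $\norm{\tilde\et}_2=\norm{\et}_2$, and the components of $\tilde\et$ and $\et$ span the same space on each subinterval. These are the only properties of $\et$ that were used.
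\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:other}}]
The upper bound is \eqref{eq:GU}. For the lower bound, we form $\lfloor P/(2n+2)\rfloor$ disjoint blocks of $2n+2$ consecutive sites. Each block has its own space $\Ss_0$, which is contained in the global one, and its own interval $I_0$, which is a single subinterval. Splines of different blocks have disjoint supports.

\textbf{Inner norms with $q<\infty$.} Let $J=\lfloor(D-1)/C_q\rfloor$ and suppose first that $J\geq1$. In each block, we transport the polynomials of Theorem \ref{th:peaks} to $I_0$ by an affine change of variable, and apply Lemma \ref{lem:ext}. This is allowed because $n\geq2$. The sum $\et$ over the blocks is a certificate. Let $\rho_0$ put a unit mass at one point of each set $Z_k$ of each block, and take the data of $\et^\sharp\rho_0$.

Let $\bb m$ be a solution, with variation measure $\rho$, and fix a block. The restriction of $\eta_d$ to this block belongs to $\Ss_0$. By Item 1 of Proposition \ref{prop:cert}, the integrals of $|\eta_d|^q$ over the block are therefore the same for $\rho$ and $\rho_0$. It follows that, on the block, $\rho$ has mass $J$ and gives the same integral as $\rho_0$ to each $\psi_k$. Let $E=\{k:\rho(Z_k)=0\}$. By \eqref{eq:psi},
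\[
\frac{|E|}{4}-\frac{J}{16}\leq\int\sum_{k\in E}\psi_k\dd\rho_0=\int\sum_{k\in E}\psi_k\dd\rho\leq\frac{J}{16}.
\]
Hence, $|E|\leq J/2$, and $\bb m$ has at least $J/2\geq D/(8C_q)$ knots in the block.

If $J=0$, then $D<C_q+1$, and one knot per block suffices for the claim. We obtain it by using, in each block, a single B-spline scaled to have the maximum $1$, placed in the first channel. As above, the mass of $\rho$ on each block is then prescribed and positive.

\textbf{Outer norms.} This case includes the inner norm with $p=1$, which is also an outer norm. Let $\bb v$ maximize $\prod_dv_d$ over the nonnegative part of the unit ball of the monotone norm. Then, all $v_d$ are positive, and the only vector of the unit ball that dominates $\bb v$ componentwise is $\bb v$ itself.

In block $j$, choose distinct points $x_{j,1},\dots,x_{j,D}$ in the interior of $I_0$. Extend $(\cdot-x_{j,d})^2$ from $I_0$ to a spline $u_{j,d}$ of the block, and let $s_{j,d}=b-\epsilon u_{j,d}$, where $b$ is the sum of the B-splines of the block. The function $u_{j,d}$ is positive near the ends of $I_0$. As in the proof of Lemma \ref{lem:ext}, for small $\epsilon$ we have that $s_{j,d}(x_{j,d})=1$ and $|s_{j,d}|<1$ elsewhere.

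Take the data of the measure with components $v_d\sum_j\delta_{x_{j,d}}$, and let $\bb m$ be a solution. Testing $m_d$ against $\sum_js_{j,d}$ shows that $\norm{m_d}_{\M}$ is at least $v_d$ times the number of blocks. By the choice of $\bb v$, equality holds for every $d$. Hence, $m_d$ is carried by the points $x_{j,d}$. Testing against each $s_{j,d}$ gives $m_d(\{x_{j,d}\})=v_d$. The solution is thus unique and has $D$ knots in every block.
\end{proof}

\subsection{Proofs of Section \ref{sec:mdo}}
\label{app:43}
\begin{proof}[\textbf{Proof of Proposition \ref{prop:mdo}}]
Let $\bb G$ be the causal Green's matrix \cite[Theorem 1]{GU}. By the Smith form, a solution of $\Ls\{\bb f\}=\bb0$ on an open interval extends to an element of $\mathcal N_{\Ls}$. This applies to the columns of $\bb G$ on $(0,\infty)$.

To each linear combination $\bb f\mapsto\sum_i\bb z_i^\intercal\bb f(t_i)$ of the measurements that vanishes on $\mathcal N_{\Ls}$, associate the continuous function
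\[
\bm\xi(x)=\sum_i\bb G(t_i-x)^\intercal\bb z_i .
\]
It vanishes for $x>t_P$ by causality, and for $x<t_1$ by the previous remark. Let $\bb m=\Ls\{\bb f\}$. On a bounded open interval $O\supset I$, the function $\bb f-\bb G\ast(\bb m|_O)$ agrees with an element of $\mathcal N_{\Ls}$. Hence, $\sum_i\bb z_i^\intercal\bb f(t_i)=\langle\bb m,\bm\xi\rangle$. Since the measurements are injective on $\mathcal N_{\Ls}$, the problem is equivalent to \eqref{eq:moment}, where $\Ee$ is the space of these functions $\bm\xi$.

Let $\mathcal U$ be the time-reversed null space of the scalar operator. It is translation-invariant and has dimension $n_0$. On $[t_i,t_{i+1}]$, all components of all elements of $\Ee$ lie in $\mathcal U$. For a certificate $\et$, the function $\langle\bm\xi,\et^\sharp\rangle=\sum_d\xi_d\eta_d^{q-1}$ thus lies there in the span of the products of $q$ elements of $\mathcal U$. This span has dimension at most $\binom{n_0+q-1}{q}$. By Item 2 of Proposition \ref{prop:cert}, an extreme solution has at most that many knots in each of the $P-1$ subintervals.
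\end{proof}

\end{document}
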